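\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the existence of Riccati ADI approximations\\ for indefinite algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertram and Fa\ss bender \cite{BF} considered the equation $A^HX+XA+C^HC-XBB^HX=0$, where $C$ has $p$ rows. They proved that, under a full rank assumption, each block rational Krylov subspace with poles in the open right half plane is the range of exactly one Hermitian matrix whose residual has rank $p$. Here the equation $A^HX+XA+C^HJC-XGX=0$ with Hermitian $G$ and nonsingular Hermitian $J$ is treated. Uniqueness persists, while existence is equivalent to the nonsingularity of a Pick matrix.

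For $J=I$ and observable $(C,A)$ we give a necessary and sufficient condition for this matrix to be nonsingular for all admissible complex poles, and we determine how many negative eigenvalues it can have. Neither stability of $A$ nor solvability of the equation is assumed. A dual criterion holds for arbitrary $J$ if $G=BB^H$ with controllable $(A,B)$. For $J=I$ and observable $(C,A)$ we also characterize the pole sequences that give convergence to a solution with closed-loop spectrum in the closed left half plane. If both $J$ and $G$ may be indefinite, deciding whether some choice of poles fails is NP-hard, already for $p=2$.
\end{abstract}

\section{Introduction}
This paper deals with continuous-time algebraic Riccati equations (CAREs)
\begin{equation}\label{ric}
0=\Ric(X):=A^HX+XA+Q-XGX,\qquad Q=C^HJC,
\end{equation}
where $A\in\C^{n\times n}$, $C\in\C^{p\times n}$, $G=G^H$, and $J=J^H$ is nonsingular. We call $J=I_p$, $G=BB^H$ the classical case. An indefinite $G$ occurs in $H_\infty$ control. An indefinite $J$ occurs for indefinite costs, or after cross terms have been eliminated. If $n$ is large and $p\ll n$, one looks for approximate solutions $X_j=Z_jY_jZ_j^H$ with a thin factor $Z_j$.

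Our starting point is \cite[Theorem 4.1]{BF}, which concerns the classical case. Let $Z_j$ span the block rational Krylov subspace generated by $A^H$, $C^H$ and $j$ poles in the open right half plane $\C_+$, and let $[C^H~Z_j]$ have full column rank. The theorem says that exactly one Hermitian matrix with the range of $Z_j$ has a residual of rank $p$. This explains why RADI \cite{BBKS}, the Cayley subspace iteration \cite{LS} and other Riccati ADI methods agree. The matrix is $X_j=Z_jP_j^{-1}Z_j^H$, where $P_j$ solves a small Lyapunov equation. The proof that $P_j$ is nonsingular uses the signs of both $J$ and $G$.

Low-rank methods for indefinite equations include the Riccati iteration \cite{BHW}, a Newton method \cite{SW} and G-RADI \cite{Zul}. The latter extends RADI to \eqref{ric}, but \cite[Theorem 3.1]{Zul} assumes that the recursion is well defined. Lin and Simoncini \cite{LS} exclude a breakdown for semidefinite coefficients. They also bound the error, provided that no breakdown occurs and the Hamiltonian matrix has no imaginary eigenvalues. For stable $A$, Massoudi, Opmeer and Reis prove monotone convergence under the non-Blaschke condition
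\begin{equation}\label{nb}
\sum_{k=1}^\infty\frac{\re s_k}{1+|s_k|^2}=\infty
\end{equation}
on the poles $s_k$, in the classical case \cite{MOR16} and for bounded real and positive real equations \cite{MOR17}. The closest work for indefinite $G$ is the recent preprint \cite{FFPI} on Cayley-type fixed-point iterations for the stabilizing solution in $H_\infty$ control. We know it only in outline. We therefore claim no priority for feasibility and convergence when a positive semidefinite stabilizing solution exists.

Our aim is to find out exactly for which equations the conclusion of \cite{BF} survives. We say that a \emph{breakdown} occurs if $P_j$ is singular. The results are as follows.
\begin{itemize}
\item For $J=I$, observable $(C,A)$ and any Hermitian $G$, Theorem \ref{main} gives a necessary and sufficient condition for the absence of breakdowns for all admissible poles. It also gives the largest possible number of negative eigenvalues of $P_j$. If a stabilizing solution exists, the condition says that it is positive semidefinite.
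\item For $G=BB^H$, controllable $(A,B)$ and any $J$, Corollary \ref{cor:dual} gives the corresponding necessary and sufficient condition.
\item For $J=I$, observable $(C,A)$ and a Hermitian solution with closed-loop spectrum in the closed left half plane, Theorem \ref{conv} characterizes the pole sequences that give convergence. It allows unstable $A$, indefinite solutions and imaginary closed-loop eigenvalues.
\item Without any sign condition, deciding whether a breakdown can occur is NP-hard, even for $J=\diag(1,-1)$ (Theorem \ref{hard}).
\end{itemize}

The link between Pick matrices and sign-definite solutions of CAREs is classical. In particular, Trentelman and Rapisarda \cite{TR} express the signatures of the extremal solutions through particular Pick matrices. The question here is different, as it concerns all choices of poles at once.

Section \ref{sec:prelim} collects auxiliary results, and Section \ref{sec:main} contains the main result. Convergence is discussed in Section \ref{sec:conv}. Equations with two indefinite coefficients are the subject of Section \ref{sec:two}.

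\section{Preliminaries and Auxiliary Results}\label{sec:prelim}
We write $\Lambda(M)$ for the spectrum of $M$, and $\nu(M)$ for the number of negative eigenvalues of a Hermitian $M$. A list of poles $(s_1,\ldots,s_j)$ is \emph{admissible} if all $s_k\in\C_+\setminus\Lambda(A^H)$. Repetitions are allowed, and the list need not be closed under conjugation. Put $\gamma_k=\sqrt{2\re s_k}$ and
\[
q(z)=\prod_{k=1}^j(z-s_k),\qquad r_k(z)=\prod_{i=1}^k\frac{z+\bar s_i}{z-s_i},\qquad \varphi_k(z)=\frac{\gamma_k\,r_{k-1}(z)}{z-s_k}.
\]
Let $g=[\gamma_1~\cdots~\gamma_j]$. Let $T$ be upper triangular with $T_{kk}=s_k$ and $T_{ik}=\gamma_i\gamma_k$ for $i<k$. Then
\begin{equation}\label{T}
T+T^H=g^Hg .
\end{equation}
Thus no eigenvector of $T$ lies in $\ker g$, that is, $(g,T)$ is observable. From $r_k-r_{k-1}=\gamma_k\varphi_k$ we get $[\varphi_1~\cdots~\varphi_j]=g(zI-T)^{-1}$. Hence the $\varphi_k$ form a basis of the strictly proper rational functions with denominator $q$, and the columns of
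\[
Z_j=[\varphi_1(A^H)C^H~\cdots~\varphi_j(A^H)C^H]
\]
span the block rational Krylov subspace used in \cite{BF}. They are the usual low-rank ADI blocks \cite{LW}. With $h=g\otimes I_p$ and $H=T\otimes I_p$, the matrix $Z_j$ is the unique solution of
\begin{equation}\label{brad}
A^HZ_j=C^Hh+Z_jH .
\end{equation}
The \emph{Pick matrix} $P_j$ is the unique solution of
\begin{equation}\label{pick}
P_jH+H^HP_j=h^HJ^{-1}h+Z_j^HGZ_j .
\end{equation}
It is Hermitian, and it is a leading principal submatrix of $P_{j+1}$. If it is nonsingular, we set
\[
X_j=Z_jP_j^{-1}Z_j^H .
\]
These definitions need no rank assumption on $Z_j$.

Our first lemma gives $P_j$ explicitly; for the classical case compare \cite{MOR16}. By the \emph{dual equation} we mean \eqref{ric} with $(A^H,G,Q)$ in place of $(A,Q,G)$, for any factorization $G=\hat C^H\hat J\hat C$ with nonsingular Hermitian $\hat J$.

\begin{lemma}\label{lem:expl}
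Let $\mathcal A=I_j\otimes A^H-T\otimes I_n$ and $\Omega=\mathcal A^{-1}(I_j\otimes C^H)$. Then
\begin{equation}\label{expl}
P_j=I_j\otimes J^{-1}+\Omega^H(I_j\otimes G)\Omega .
\end{equation}
Moreover, $P_j$ is singular if and only if the Pick matrix of the dual equation for the list $(\bar s_j,\ldots,\bar s_1)$ is singular.
\end{lemma}
\begin{proof}
As $T\otimes I_n$ commutes with $\mathcal A$, we have $\Omega H=(T\otimes I_n)\Omega$. Hence $(I_j\otimes A^H)\Omega-\Omega H=I_j\otimes C^H$. Multiplying by $g\otimes I_n$ and comparing with \eqref{brad} gives $Z_j=(g\otimes I_n)\Omega$. By \eqref{T}, the right-hand side of \eqref{expl} now solves \eqref{pick}.

From \eqref{expl} and $\det(I+MN)=\det(I+NM)$ we obtain
\[
(\det J)^j\det P_j=\det\bigl(I+(I_j\otimes Q)\mathcal A^{-H}(I_j\otimes G)\mathcal A^{-1}\bigr).
\]
Passing to the dual equation and the reversed conjugate list exchanges $Q$ and $G$. It also replaces $\mathcal A$ by $\mathcal A^H$, up to reversing the order of the blocks. This leaves the last determinant unchanged.
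\end{proof}

The next lemma embeds other Arnoldi-type relations into \eqref{brad}.

\begin{lemma}\label{lem:lift}
Let $A^HV=C^HK+VM$ with a square matrix $M$ such that $q(M)=0$. Then there is a matrix $E$ with $hE=K$, $HE=EM$ and $Z_jE=V$. The matrix $E^HP_jE$ is the unique solution $P$ of
\[
PM+M^HP=K^HJ^{-1}K+V^HGV .
\]
\end{lemma}
\begin{proof}
The square matrix with block rows $h,hH,\ldots,hH^{j-1}$ is nonsingular, because $(g,T)$ is observable. So there is an $E$ with $hH^iE=KM^i$ for $0\le i<j$. As $q(H)=0$ and $q(M)=0$, this also holds for $i=j$. Thus $hH^i(HE-EM)=0$ for $0\le i<j$, which gives $HE=EM$. Both $Z_jE$ and $V$ solve the same Sylvester equation, and $\Lambda(M)\cap\Lambda(A^H)=\emptyset$. Hence they are equal. Finally, multiply \eqref{pick} by $E^H$ and $E$, and note that $\Lambda(M)\subset\C_+$.
\end{proof}

We will compare $P_j$ with solutions of the \emph{inverse equation}
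\begin{equation}\label{inv}
0=\D(\Pi):=G-A\Pi-\Pi A^H-\Pi Q\Pi .
\end{equation}
The name is due to the identity $\D(X^{-1})=-X^{-1}\Ric(X)X^{-1}$. Part (a) of the following lemma is a completion of squares, and part (c) is the standard ADI error formula.

\begin{lemma}\label{lem:inv}
Let $\Pi$ be a Hermitian solution of \eqref{inv}. Put $F=A^H+Q\Pi$ and $\tilde h=h+JC\Pi Z_j$.
\begin{itemize}
\item[(a)] We have $FZ_j=C^H\tilde h+Z_jH$, and $\tilde P=P_j-Z_j^H\Pi Z_j$ satisfies
\[
\tilde PH+H^H\tilde P=\tilde h^HJ^{-1}\tilde h .
\]
\item[(b)] Suppose that no pole is an eigenvalue of $F$. Put
\[
L_j=[\varphi_1(F)C^H~\cdots~\varphi_j(F)C^H],\qquad W_j=L_j(I_j\otimes J)L_j^H .
\]
Then $P_j$ is nonsingular if and only if $I+\Pi W_j$ is, and in this case $X_j=W_j(I+\Pi W_j)^{-1}$.
\item[(c)] If, in addition, $FW+WF^H+Q=0$, then $W_j=W-r_j(F)Wr_j(F)^H$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first relation is \eqref{brad}. By \eqref{brad} and \eqref{pick},
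\[
\tilde PH+H^H\tilde P=h^HJ^{-1}h+Z_j^H\Pi C^Hh+h^HC\Pi Z_j+Z_j^H(G-A\Pi-\Pi A^H)Z_j .
\]
The last bracket equals $\Pi Q\Pi$, which proves the second relation.

(b) From $FL_j=C^Hh+L_jH$ we get $A^HL_j=C^H(h-JC\Pi L_j)+L_jH$. Lemma \ref{lem:lift} with $M=H$ yields a square $E$ with $HE=EH$, $Z_jE=L_j$ and $\tilde hE=h$. By (a), $E^H\tilde PE$ solves $PH+H^HP=h^HJ^{-1}h$. So it equals $I_j\otimes J^{-1}$ by \eqref{T}. Hence $E$ is nonsingular and
\[
E^HP_jE=I_j\otimes J^{-1}+L_j^H\Pi L_j .
\]
The claims follow from $\det(I+MN)=\det(I+NM)$ and $(I+MN)^{-1}M=M(I+NM)^{-1}$.

(c) We have $(F-s_kI)W(F-s_kI)^H-(F+\bar s_kI)W(F+\bar s_kI)^H=\gamma_k^2Q$. Therefore
\[
\varphi_k(F)Q\varphi_k(F)^H=r_{k-1}(F)Wr_{k-1}(F)^H-r_k(F)Wr_k(F)^H ,
\]
and the sum over $k$ telescopes.
\end{proof}

For $J=I$, the quadratic term of \eqref{inv} is semidefinite even if $G$ is not. So the standard theory applies to it; see \cite{Wil} and \cite[Chapters 7 and 9]{LR}. Part (c) below expresses the convergence of Newton's method.

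\begin{theorem}[\cite{LR,Wil}]\label{facts}
Let $J=I$ and let $(C,A)$ be observable.
\begin{itemize}
\item[(a)] Equation \eqref{inv} has a Hermitian solution if $\D(\Pi)\succeq0$ for some Hermitian $\Pi$. It also has one if
\[
\Psi(\omega)=I+C(A^H-\imath\omega I)^{-H}G(A^H-\imath\omega I)^{-1}C^H\succeq0
\]
for all real $\omega$ with $\imath\omega\notin\Lambda(A^H)$.
\item[(b)] If \eqref{inv} has a Hermitian solution, it has Hermitian solutions $\Pi_\pm$ such that $\Pi_-\preceq\Pi\preceq\Pi_+$ for every Hermitian $\Pi$ with $\D(\Pi)\succeq0$. They are the only Hermitian solutions for which $F_+=A^H+Q\Pi_+$ and $F_-=A^H+Q\Pi_-$ have their spectra in the closed right and the closed left half plane, respectively.
\item[(c)] In this case there are matrices $K_i$ such that $M_i=A^H-C^HK_i$ has its spectrum in $\C_+$, and the solutions $\Pi_i$ of $\Pi_iM_i+M_i^H\Pi_i=K_i^HK_i+G$ converge to $\Pi_+$.
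\end{itemize}
\end{theorem}

\section{Main Result}\label{sec:main}
We first fix the poles and repeat the computation of \cite[Section 4]{BF} with general $J$ and $G$. For Hermitian $Y$, relation \eqref{brad} gives
\[
\Ric(Z_jYZ_j^H)=[C^H~Z_j]\begin{bmatrix}J&hY\\ Yh^H&HY+YH^H-YZ_j^HGZ_jY\end{bmatrix}[C^H~Z_j]^H .
\]
If $Y$ is nonsingular, the Schur complement of $J$ in the middle factor is
\[
Y\bigl(Y^{-1}H+H^HY^{-1}-h^HJ^{-1}h-Z_j^HGZ_j\bigr)Y .
\]
It vanishes if and only if $Y^{-1}=P_j$. This proves the following statement. Its residual formula appears, in another basis, in \cite{Zul}.

\begin{theorem}\label{fixed}
Let the poles be admissible. If $P_j$ is nonsingular, then
\[
\Ric(X_j)=R_jJR_j^H,\qquad R_j=C^H+Z_jP_j^{-1}h^HJ^{-1}.
\]
Suppose that $[C^H~Z_j]$ has full column rank. Then a Hermitian matrix with the range of $Z_j$ and a residual of rank $p$ exists if and only if $P_j$ is nonsingular. In that case $X_j$ is the only such matrix.
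\end{theorem}

In the classical case \eqref{expl} gives $P_j\succeq I$, and \cite[Theorem 4.1]{BF} is recovered. Our main result determines all equations with $J=I$ for which no breakdown can occur.

\begin{theorem}\label{main}
Let $J=I$, let $(C,A)$ be observable, and let $G$ be any Hermitian matrix.
\begin{itemize}
\item[(a)] If \eqref{inv} has no Hermitian solution, then for each $j$ there is an admissible list with $\nu(P_j)\ge j$. Otherwise
\[
\nu(P_j)\le\nu(\Pi_+)
\]
for all admissible lists, with equality for some list of length $n$.
\item[(b)] The following statements are equivalent.
\begin{itemize}
\item[(i)] $P_n$ is nonsingular for all admissible lists of length $n$.
\item[(ii)] $P_j$ is positive definite for all admissible lists of any length.
\item[(iii)] Equation \eqref{inv} has a Hermitian solution, $\Pi_+\succeq0$, and $\ker\Pi_+\cap\mathcal E=\{0\}$. Here $\mathcal E$ is the spectral subspace of $F_+$ for its eigenvalues in $\C_+\setminus\Lambda(A^H)$.
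\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
(a) Suppose that \eqref{inv} has no Hermitian solution. By Theorem \ref{facts}(a), some $\Psi(\omega)$ has a negative eigenvalue. Take all poles equal to $\epsilon+\imath\omega$ and let $\epsilon\downarrow0$. Then $T\to\imath\omega I$, and \eqref{expl} gives $P_j\to I_j\otimes\Psi(\omega)$. Thus $\nu(P_j)\ge j$ for small $\epsilon$.

Now suppose that there is a Hermitian solution. Lemma \ref{lem:inv}(a) with $\Pi=\Pi_+$ gives
\begin{equation}\label{split}
P_j=Z_j^H\Pi_+Z_j+\int_0^\infty e^{-tH^H}\tilde h^H\tilde h\,e^{-tH}\,dt .
\end{equation}
Hence $\nu(P_j)\le\nu(\Pi_+)$.

By Theorem \ref{facts}(c), there is a $K$ with two properties. The matrix $M=A^H-C^HK$ has its spectrum in $\C_+$, and the solution $P$ of $PM+M^HP=K^HK+G$ satisfies $\nu(P)\ge\nu(\Pi_+)$. Both properties are preserved under small changes of $K$. The resultant of the characteristic polynomials of $M$ and $A^H$ is a polynomial in $K$. It is not identically zero, since pole placement is possible for $(A^H,C^H)$. So we may also assume that $\Lambda(M)\cap\Lambda(A^H)=\emptyset$. Take the $n$ eigenvalues of $M$ as poles. Lemma \ref{lem:lift} with $V=I$ gives $P=E^HP_nE$. Therefore $\nu(P_n)\ge\nu(P)\ge\nu(\Pi_+)$.

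(b) Clearly (ii) implies (i).

Assume (i). The admissible lists of length $n$ form a connected set on which $P_n$ is continuous. If all poles equal $t$ and $t\to+\infty$, then $\Omega\to0$ and $P_n\to I$. So $P_n\succ0$ for all admissible lists of length $n$. By (a), $\Pi_+$ exists and is positive semidefinite.

If $\mathcal E\neq\{0\}$, let the columns of $V$ be a basis of $\mathcal E$, and write $F_+V=VM$. Then $A^HV=C^HK+VM$ with $K=-C\Pi_+V$. Complete the eigenvalues of $M$ to an admissible list of length $n$. Equation \eqref{inv} reads $\Pi_+F_++F_+^H\Pi_+=\Pi_+Q\Pi_++G$. Thus $V^H\Pi_+V$ solves the Lyapunov equation of Lemma \ref{lem:lift}, and $V^H\Pi_+V=E^HP_nE$. As $Z_nE=V$, the matrix $E$ is injective. Hence $V^H\Pi_+V\succ0$, which proves (iii).

Assume (iii). Both terms in \eqref{split} are positive semidefinite. If $P_jx=0$, then $\Pi_+Z_jx=0$ and $\tilde hH^ix=0$ for all $i\ge0$. Lemma \ref{lem:inv}(a) now gives $F_+^iZ_jx=Z_jH^ix$ for all $i$. Hence $q(F_+)Z_jx=Z_jq(H)x=0$. As the poles are admissible, $Z_jx\in\mathcal E$, and so $Z_jx=0$. It follows that $Z_jH^ix=0$ and $hH^ix=\tilde hH^ix=0$ for all $i$. Since $(h,H)$ is observable, $x=0$. This proves (ii).
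\end{proof}

If the CARE is solvable in a suitable sense, the criterion can be stated without the inverse equation.

\begin{corollary}\label{cor:psd}
Let the assumptions of Theorem \ref{main} hold.
\begin{itemize}
\item[(a)] If $\Ric(X)\preceq0$ for some $X\succeq0$, then $\Pi_+\succ0$ and no breakdown occurs. For every admissible sequence,
\[
0\preceq X_1\preceq X_2\preceq\cdots\preceq\Pi_+^{-1}\preceq X .
\]
\item[(b)] Let $X_*$ be a Hermitian solution of \eqref{ric} such that $A_*=A-GX_*$ has its spectrum in the closed left half plane. Then $X_*=\Pi_+^{-1}$, and the maximum of $\nu(P_j)$ over all admissible lists is $\nu(X_*)$. Breakdowns are excluded for all admissible lists if and only if $X_*\succeq0$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $X$ be Hermitian with $\Ric(X)\preceq0$, and let $Xv=0$. Then $\|Cv\|^2=v^H\Ric(X)v\le0$. So $Cv=0$ and $0=\Ric(X)v=XAv$. By observability $X$ is nonsingular, and $\D(X^{-1})\succeq0$.

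In (a) this gives $\Pi_+\succeq X^{-1}\succ0$, so (iii) holds. As $P_j$ is a leading submatrix of $P_{j+1}\succ0$, block inversion shows that $X_j\preceq X_{j+1}$. By \eqref{split} we have $P_j\succeq Z_j^H\Pi_+Z_j$. Taking both Schur complements in $\left[\begin{smallmatrix}P_j&Z_j^H\\ Z_j&\Pi_+^{-1}\end{smallmatrix}\right]$ gives $X_j\preceq\Pi_+^{-1}$.

In (b) we have
\begin{equation}\label{sim}
A^H+QX_*^{-1}=-X_*A_*X_*^{-1}.
\end{equation}
So $X_*^{-1}=\Pi_+$ by Theorem \ref{facts}(b), and Theorem \ref{main} applies.
\end{proof}

\begin{remark}\rm
Condition (iii) cannot be replaced by $\Pi_+\succ0$, nor by $\Pi_+\succeq0$. For $A=C=1$ and $G=0$ we have $\Pi_+=0$, while $P_j=I$ for all admissible lists. For
\[
A^H=\begin{bmatrix}1&-1\\1&0\end{bmatrix},\qquad C=[1~~0],\qquad G=\begin{bmatrix}3&-1\\-1&0\end{bmatrix}
\]
we have $\Pi_+=\diag(1,0)$, while the poles $(1,1)$ give the singular matrix $P_2=\left[\begin{smallmatrix}2&2\\2&2\end{smallmatrix}\right]$.
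\end{remark}

\begin{remark}\rm
Observability is only a normalization. Let the orthonormal columns of $U$ span the Krylov subspace of $(A^H,C^H)$. The observable data $(U^HAU,\,CU,\,U^HGU)$ have the same $P_j$, and their approximation $X_j^o$ satisfies $X_j=UX_j^oU^H$. Further, a positive definite $J$ can be absorbed into $C$. A negative definite $J$ is handled by changing the signs of $X$, $J$ and $G$.
\end{remark}

\begin{remark}\label{pad}\rm
For long lists, $[C^H~Z_j]$ is rank deficient, and the uniqueness part of Theorem \ref{fixed} does not apply. Nevertheless, each breakdown is a case of nonexistence for a larger equation. Let $S$ be the lower shift matrix of order $\ell+1$. Replace $A^H$, $C^H$ and $G$ by
\[
\diag\bigl(A^H,(S-I)\otimes I_p\bigr),\qquad \begin{bmatrix}C^H\\ e_1\otimes I_p\end{bmatrix},\qquad \diag(G,0).
\]
Neither the admissible lists nor the $P_j$ change. The new rows give $[C^H~Z_j]$ full column rank for all $j\le\ell$.
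\end{remark}

\subsection{Indefinite constant term}
For $G=BB^H$, the dual equation is of the type covered by Theorem \ref{main}. Its inverse equation is $\Ric(-\Pi)=0$. So its matrix $\Pi_+$ is the negative of the smallest Hermitian solution of \eqref{ric}. Lemma \ref{lem:expl} now yields the following criterion.

\begin{corollary}\label{cor:dual}
Let $G=BB^H$ with controllable $(A,B)$, and let $J$ be any nonsingular Hermitian matrix. Then $P_j$ is nonsingular for all admissible lists if and only if the following three conditions hold:
\begin{itemize}
\item equation \eqref{ric} has a Hermitian solution;
\item its smallest Hermitian solution satisfies $X_-\preceq0$;
\item $\ker X_-$ intersects trivially the spectral subspace of $A-GX_-$ for the eigenvalues in $\C_+\setminus\Lambda(A)$.
\end{itemize}
If one of them fails, a breakdown occurs for some list of length $n$.
\end{corollary}

\section{Convergence}\label{sec:conv}
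Next we determine the pole sequences for which the $X_j$ converge. We need a standard fact on Blaschke products \cite[Chapter II]{Gar}. If \eqref{nb} holds, then $r_j\to0$ locally uniformly in the open left half plane. Otherwise, suitable unimodular multiples of the $r_j$ converge there locally uniformly to a function whose zeros are exactly the $-\bar s_k$, counted with multiplicity.

\begin{theorem}\label{conv}
Let $J=I$ and let $(C,A)$ be observable. Let $X_*$ be a Hermitian solution of \eqref{ric} such that $A_*=A-GX_*$ has its spectrum in the closed left half plane. For an admissible sequence $s_1,s_2,\ldots$ the following statements are equivalent.
\begin{itemize}
\item[(i)] $P_j$ is nonsingular for all large $j$, and $X_j\to X_*$.
\item[(ii)] For each $\lambda\in\Lambda(A_*)$, either
\begin{equation}\label{cond}
\sum_{k=1}^\infty\frac{\re s_k}{|\bar\lambda-s_k|^2}=\infty ,
\end{equation}
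or the number of indices $k$ with $s_k=-\lambda$ is at least the size of the largest Jordan block of $A_*$ for $\lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
By Corollary \ref{cor:psd}, $\Pi_+=X_*^{-1}$. Apply Lemma \ref{lem:inv}(b) with $\Pi=\Pi_-$ and $F=F_-$. The matrices $W_j=L_jL_j^H$ increase with $j$. They are positive definite for $j\ge n$, as $(F,C^H)$ is controllable. So $N=\lim W_j^{-1}$ exists. For $j\ge n$, the matrix $P_j$ is nonsingular exactly if $\Pi_-+W_j^{-1}$ is, and then $X_j=(\Pi_-+W_j^{-1})^{-1}$. Thus (i) is equivalent to $N=\Pi_+-\Pi_-$. We compute both sides.

\emph{Step 1: the difference $\Pi_+-\Pi_-$.} Let $\mathcal B_0$ be the spectral subspace of $F^H$ for the open left half plane. Let $U$ be an orthonormal basis of $\mathcal B_0$, with $U^HF=F_sU^H$. Let $W\succ0$ solve $F_sW+WF_s^H+U^HQU=0$, and put $\Delta=UW^{-1}U^H$. (If $\mathcal B_0=\{0\}$, put $\Delta=0$.) Then
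\[
\D(\Pi_-+\Delta)=-(\Delta F+F^H\Delta+\Delta Q\Delta)=0 .
\]
The space $\mathcal B_0^\perp$ is the spectral subspace of $F$ for its imaginary eigenvalues, and $F+Q\Delta$ agrees with $F$ on it. Moreover,
\[
U^H(F+Q\Delta)=-WF_s^HW^{-1}U^H .
\]
So $F+Q\Delta$ has its spectrum in the closed right half plane, and $\Pi_-+\Delta=\Pi_+$ by Theorem \ref{facts}(b). Together with \eqref{sim}, these relations show that $\Lambda(F)=\overline{\Lambda(A_*)}$. They also show that $F_s^H$ is similar to the stable part of $A_*$.

\emph{Step 2: the limit $N$.} Let $\mathcal B$ be the subspace of all $u$ with $\sup_j\|L_j^Hu\|<\infty$. On $\mathcal B$ define the positive definite form $\beta(u)=\lim u^HW_ju$. We claim that
\begin{equation}\label{var}
v^HNv=\max_{u\in\mathcal B}\bigl(2\re u^Hv-\beta(u)\bigr)\qquad\text{for all }v .
\end{equation}
The inequality ``$\ge$'' follows from $v^HW_j^{-1}v\ge2\re u^Hv-u^HW_ju$. For the converse put $u_j=W_j^{-1}v$ and $u=Nv$. For $i\le j$ we have $u_j^HW_iu_j\le v^HW_j^{-1}v$. Letting $j\to\infty$ and then $i\to\infty$ gives $u\in\mathcal B$ and $\beta(u)\le v^HNv$. This $u$ proves ``$\le$''.

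By \eqref{var}, $N$ has range $\mathcal B$ and is the inverse of $\beta$ there. The telescoping in Lemma \ref{lem:inv}(c), applied to $F_s$, gives
\[
U^HW_jU=W-r_j(F_s)Wr_j(F_s)^H .
\]
In particular $\mathcal B_0\subset\mathcal B$. Hence $N=\Delta$ if and only if $\mathcal B=\mathcal B_0$ and $r_j(F_s)\to0$.

\emph{Step 3: eigenvalues off the imaginary axis.} For $\re\lambda<0$, condition \eqref{cond} is equivalent to \eqref{nb}. By the fact recalled above, $r_j(F_s)\to0$ holds if and only if (ii) holds for all such $\lambda$.

\emph{Step 4: imaginary eigenvalues.} We show that $\mathcal B$ is invariant under $F^H$. Choose $\alpha>0$ such that $F^H+\alpha I$ is nonsingular. For $u\in\mathcal B$ put $u'=(F^H+\alpha I)^{-1}u$ and $y=L_j^Hu'$. From $FL_j=C^Hh+L_jH$ we get
\[
(H^H+\alpha I)y=L_j^Hu-h^HCu' .
\]
Multiply by $y^H$, take real parts and use \eqref{T}. This gives
\[
\alpha\|y\|^2\le\|y\|\,\|L_j^Hu\|+\|hy\|\,\|Cu'\|-\tfrac12\|hy\|^2\le\|y\|\,\|L_j^Hu\|+\tfrac12\|Cu'\|^2 .
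\]
So $\|y\|$ is bounded independently of $j$, and $u'\in\mathcal B$. Thus $\mathcal B$ is invariant under $(F^H+\alpha I)^{-1}$, and hence under $F^H$.

Consequently, $\mathcal B\ne\mathcal B_0$ if and only if $\mathcal B$ contains some $u\neq0$ with $F^Hu=\lambda u$ and $\re\lambda=0$. For any such eigenvector we have $Cu\ne0$, and $|r_k(\bar\lambda)|=1$ gives
\[
u^HW_ju=\|Cu\|^2\sum_{k=1}^j\frac{2\re s_k}{|\bar\lambda-s_k|^2}.
\]
Hence $\mathcal B=\mathcal B_0$ if and only if \eqref{cond} holds for all imaginary $\lambda\in\Lambda(A_*)$. The second alternative in (ii) cannot occur for these $\lambda$.
\end{proof}

\begin{remark}\rm
Condition \eqref{nb} always implies (ii). If \eqref{ric} has a positive semidefinite solution, then Corollary \ref{cor:psd}(a) and \eqref{sim} show that Theorem \ref{conv} applies to the smallest one, $\Pi_+^{-1}$. The convergence is then monotone and free of breakdowns.

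Condition \eqref{nb} is not necessary, even if no pole hits a mirrored eigenvalue. For $A=G=-1$ and $C=1$ we have $X_*=1$, $A_*=0$ and $X_j^{-1}=1+(\sum_{k\le j}2\re s_k/|s_k|^2)^{-1}$. The poles $s_k=k^{-2}$ give convergence but violate \eqref{nb}.
\end{remark}

\section{Two Indefinite Coefficients}\label{sec:two}
Now no sign condition is imposed on $J$ or $G$. Under the usual stabilizing assumptions, breakdowns are confined to finitely many steps. This is a variant of the convergence result in \cite{LS} that does not presuppose the existence of the iterates.

\begin{proposition}\label{event}
Suppose that \eqref{ric} has a Hermitian solution $X_*$ with stable $A-GX_*$, and that \eqref{inv} has a Hermitian solution $\Pi$ with stable $F=A^H+Q\Pi$. Then, for every admissible sequence with \eqref{nb}, $P_j$ is nonsingular for all large $j$, and $X_j\to X_*$.
\end{proposition}
\begin{proof}
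Let $FW+WF^H+Q=0$. A direct computation with \eqref{inv} gives
\[
\begin{bmatrix}A&-G\\-Q&-A^H\end{bmatrix}\begin{bmatrix}I+\Pi W\\ W\end{bmatrix}=\begin{bmatrix}I+\Pi W\\ W\end{bmatrix}F^H .
\]
So the $n$ independent columns of $\left[\begin{smallmatrix}I+\Pi W\\W\end{smallmatrix}\right]$ span the stable subspace of the Hamiltonian matrix, as do those of $\left[\begin{smallmatrix}I\\X_*\end{smallmatrix}\right]$. Hence $I+\Pi W$ is nonsingular and $X_*=W(I+\Pi W)^{-1}$. Since $r_j(F)\to0$, Lemma \ref{lem:inv}(b) and (c) complete the proof.
\end{proof}

Whether breakdowns can be excluded altogether is a much harder question. For $p=1$ the matrix $J$ is definite, so the first case not covered by Section \ref{sec:main} is $p=2$.

\begin{theorem}\label{hard}
Let $p=2$ and $J=\diag(1,-1)$. Given rational matrices $A$, $C$ and $G=G^T$, it is NP-hard to decide whether $P_j$ is singular for some admissible list. It is also NP-hard to decide whether there is an admissible list for which $[C^H~Z_j]$ has full column rank and no Hermitian matrix with the range of $Z_j$ has a residual of rank $p$.
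\end{theorem}
\begin{proof}
We reduce from the NP-complete problem PARTITION \cite{GJ}. Given positive integers $c_1,\ldots,c_m$, it asks for signs $\tau_i=\pm1$ with $\sum\tau_ic_i=0$. Put
\[
n=2m+1,\qquad c=\sum c_i,\qquad \epsilon=\frac1{9c},\qquad \eta=n-\epsilon^2 .
\]

\emph{Step 1: a quadratic form.} We encode signs by roots of unity, a device known from complex quadratic programming; compare \cite{ZH}. For $w=(w_0,a_1,b_1,\ldots,a_m,b_m)^T\in\C^n$ define the symmetric integer matrix $W$ by
\[
f(w)=w^HWw=\|w\|^2-\sum_{i=1}^m|w_0+a_i+b_i|^2-\Bigl|\sum_{i=1}^mc_i(a_i-b_i)\Bigr|^2 .
\]
If a partition exists, then $w_0=1$, $a_i=e^{2\pi\imath\tau_i/3}$, $b_i=\bar a_i$ defines a vector $w^*$ with unimodular entries and $f(w^*)=n$.

Conversely, let all entries of $w$ have modulus at most one, and let $f(w)\ge\eta$. Then the squared modulus of each entry is at least $1-\epsilon^2$, and each subtracted term is at most $\epsilon^2$. Put $\sigma_i=a_i+b_i$, $d_i=a_i-b_i$ and $\zeta_i=d_i\bar w_0$. From $|\sigma_i+w_0|\le\epsilon$ we get $1-2\epsilon\le|\sigma_i|\le1+\epsilon$. The identity $|d_i|^2=2|a_i|^2+2|b_i|^2-|\sigma_i|^2$ then gives $\bigl||d_i|^2-3\bigr|\le4\epsilon$, and so $\bigl||\zeta_i|^2-3\bigr|\le5\epsilon$. As $\re(d_i\bar\sigma_i)=|a_i|^2-|b_i|^2$, we have $|\re\zeta_i|\le\epsilon^2+2\epsilon\le3\epsilon$. Hence $|(\im\zeta_i)^2-3|\le6\epsilon$, and $|\im\zeta_i-\sqrt3\,\tau_i|\le4\epsilon$ for some sign $\tau_i$. Therefore
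\[
\sqrt3\,\Bigl|\sum\tau_ic_i\Bigr|\le\Bigl|\sum c_i\zeta_i\Bigr|+4\epsilon c\le\epsilon+4\epsilon c<1 ,
\]
and the integer $\sum\tau_ic_i$ is zero.

\emph{Step 2: a Riccati equation.} Let $\mathbf 1$ be the vector of ones. Put $\mu=8n^2/\epsilon^2$, $\lambda_k=\mu^{2k}$ and $\theta=1/(\eta-f(\mathbf 1))=1/(9m-\epsilon^2)$. Define
\begin{align*}
F&=-\diag(\lambda_1,\ldots,\lambda_n),& \Pi&=\theta\,\mathbf 1\mathbf 1^T,& Q&=-FW-WF,\\
A^H&=F-Q\Pi,& G&=F\Pi+\Pi F-\Pi Q\Pi .
\end{align*}
These rational matrices can be computed in polynomial time. They satisfy $\D(\Pi)=0$ and $A^H+Q\Pi=F$. Take any factorization of $Q$ as in \eqref{ric}. For an admissible list let $w$ have the entries $r_j(-\lambda_k)$, all of modulus less than one. Lemma \ref{lem:inv}(c) gives
\[
\det(I+\Pi W_j)=1+\theta\bigl(f(\mathbf 1)-f(w)\bigr)=\theta\bigl(\eta-f(w)\bigr).
\]
By Lemma \ref{lem:inv}(b), $P_j$ is singular if and only if $f(w)=\eta$. If no partition exists, Step 1 shows that this never happens.

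\emph{Step 3: a breakdown.} Suppose that a partition exists. Put $v=\rho w^*$ with $\rho^2=1-\epsilon^2/(2n)$, so that $f(v)>\eta$. The Hermitian matrix with entries
\[
\frac{\sqrt{\lambda_k\lambda_l}}{\lambda_k+\lambda_l}\,(1-v_k\bar v_l)
\]
has diagonal entries $\epsilon^2/(4n)=2n/\mu$. Its other entries have modulus at most $2/\mu$. So it is positive definite. By Pick's theorem \cite[Chapter I, Theorem 2.2]{Gar}, transferred to the left half plane, some Blaschke product of degree $j\le n$ takes the values $v_k$ at the points $-\lambda_k$. It is not constant, as $|v_k|<1$. It is therefore a unimodular multiple of $r_j$ for some poles in $\C_+$.

After a small perturbation these poles are admissible, and still $f(w)>\eta$. If instead all $j$ poles tend to $+\infty$, then $w\to(-1)^j\mathbf 1$ and $f(w)\to f(\mathbf 1)<\eta$. The admissible lists of length $j$ form a connected set. Hence one of them has $f(w)=\eta$.

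\emph{Step 4: reduction to $p=2$.} With $b=\theta F\mathbf 1-\frac12\theta^2(\mathbf 1^TQ\mathbf 1)\mathbf 1$ we have
\[
G=\mathbf 1b^T+b\mathbf 1^T=(\mathbf 1+\tfrac b2)(\mathbf 1+\tfrac b2)^T-(\mathbf 1-\tfrac b2)(\mathbf 1-\tfrac b2)^T .
\]
So the dual equation has rational data with $p=2$ and $J=\diag(1,-1)$. By Lemma \ref{lem:expl}, it has a breakdown for a list of length at most $n$ if a partition exists, and no breakdown otherwise. This proves the first claim. For the second, enlarge the dual equation as in Remark \ref{pad} with $\ell=n$, and apply Theorem \ref{fixed}.
\end{proof}

\section{Concluding Remarks}
The uniqueness statement of \cite{BF} holds for every Hermitian CARE, under the same rank assumption. Existence for all poles is a property of the equation. If one of the coefficients $Q$ and $G$ is semidefinite, this property can be read off from one extremal Riccati solution, after restriction to the observable or controllable part. If both may be indefinite, no polynomial-time test for it exists unless $\mathrm P=\mathrm{NP}$.

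All statements refer to exact arithmetic and to breakdown in the sense of a singular $P_j$. Forming $Z_j$ and $P_j$ requires only solves with the matrices $A^H-s_kI$ and one small Lyapunov equation. Implementations that solve with shifted closed-loop matrices need those matrices to be nonsingular as well, which we have not addressed. The necessity proofs and the hardness proof use complex poles. The corresponding questions for real poles are not settled here.

\end{document}
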